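# Admissible and Truncated Improvements on the Unbiased Loss Estimator for a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the Frobenius loss for an $n\times m$ normal mean matrix with known variance. For the maximum likelihood estimator and the vectorized James–Stein estimator, we give closed-form loss estimators that are admissible and dominate the unbiased loss estimator whenever $nm\ge5$. In every dimension, we give an explicit admissible estimator that dominates the unbiased estimator of the difference between the losses of any two distinct symmetric linear estimators. Finally, we derive an observable lower bound on the conditional loss of every orthogonally equivariant estimator. When $n-m\ge4$, truncation at this bound dominates the positive part of the unbiased loss estimator for the Efron–Morris estimator, which answers a question of Matsuda and Strawderman (2017). The truncated estimator is not claimed to be admissible.

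## 1 Introduction

Let $X\sim \mathrm N_{n,m}(M,I_n,I_m)$ with $n\ge m$, and put $p=nm$. An estimator $\hat M(X)$ incurs the unobserved loss $L=\|\hat M(X)-M\|_{\rm F}^2$. A loss estimator $\lambda(X)$ is judged by its risk
$$R(M,\lambda)=\mathrm E_M[(\lambda(X)-L)^2].$$
Domination and admissibility refer to this risk, among all measurable loss estimators. The default choice is Stein's unbiased risk estimator $\lambda^{\rm U}$ (Stein, 1974).

Johnstone (1988) proved that $\lambda^{\rm U}$ is inadmissible for the maximum likelihood and James–Stein estimators when $p\ge5$, and admissible for the former when $p\le4$. Matsuda and Strawderman (2017) and Matsuda (2024) obtained improvements for matrices from the singular values of $X$. These results rest on a pointwise differential inequality, and the resulting estimates can be negative. Two questions remain.

The first is whether $\lambda^{\rm U}$ can be replaced by an explicit estimator that is uniformly better and cannot itself be improved. In point estimation, Strawderman (1971) gave admissible improvements on the maximum likelihood estimator, and Kubokawa (1991) gave one on the James–Stein estimator. We know of no counterpart in loss estimation. Lu and Berger (1989) found a posterior expected loss that improves on the constant report $p$ for a shrinkage estimator, and Lele (1993) gave sufficient conditions for admissibility. On the negative side, Fourdrinier and Strawderman (2003) showed that $\lambda^{\rm U}$ often dominates the posterior expected loss of a generalized Bayes estimator.

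The second is how to improve on $\max(\lambda^{\rm U},0)$. Matsuda and Strawderman (2017, section 6) leave this open for the Efron–Morris estimator. Fourdrinier and Wells (2012, section 2.1) raise the same question for positive-part loss estimators in the vector case.

We obtain the following results.

1. For every $p\ge5$, we give closed-form admissible estimators that dominate $\lambda^{\rm U}$ for the maximum likelihood and James–Stein estimators (Corollary 1). For $p\ge9$, one prior serves for both. It also serves for every estimator $(1-k/\|X\|_{\rm F}^2)X$ with $k$ outside an interval of length $O(\sqrt{p\log p})$.
2. For the maximum likelihood estimator with $p\ge16$, no smooth spherically symmetric solution of the pointwise inequality is admissible (Proposition 1). A different method is therefore needed.
3. Model selection uses differences of losses. In every dimension, we give an admissible improvement on the difference of the $C_p$ statistics (Mallows, 1973) of any two distinct symmetric linear estimators (Theorem 6).
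4. We give an explicit improvement on $\max(\lambda^{\rm U},0)$ for the Efron–Morris estimator when $n-m\ge4$. It asymptotically halves the risk at $M=0$ if $n^{1/3}\ll m\ll n$ (Corollary 3).

Our use of priors truncated at the boundary of a variance parameter follows Katz (1961), Brewster and Zidek (1974) and Kubokawa (1991). The conditioning argument in item 4 follows Stein (1964).

Section 2 introduces the Bayes loss estimators, and section 3 derives an exact risk formula. Section 4 proves admissibility and domination. Section 5 treats the positive part, and section 6 states what remains open.

## 2 Preliminaries

### 2.1 Loss estimation for a normal mean vector

Until section 5 we write $x=\mathrm{vec}\,X$, $\theta=\mathrm{vec}\,M$ and $w=\|x\|^2$. For $\hat\theta=x+g(x)$ we have $\lambda^{\rm U}=p+2\nabla\cdot g+\|g\|^2$.

**Lemma 1.** (Johnstone, 1988) *Suppose that $h$ is twice weakly differentiable, $hg$ is weakly differentiable, and the expectations involved are finite. Then $\mathrm E_\theta[h(L-\lambda^{\rm U})]=\mathrm E_\theta[\Delta h+2g^\top\nabla h]$. Hence*
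$$R(\theta,\lambda^{\rm U}+h)-R(\theta,\lambda^{\rm U})=\mathrm E_\theta[h^2-2\Delta h-4g^\top\nabla h].$$

Let $p\ge5$. For real $k$, let $L_k$ be the loss of $\hat\theta_k=(1-k/w)x$. The maximum likelihood estimator has $k=0$, and the James–Stein estimator has $k=p-2$. Put
$$a=p-4,\qquad \kappa=2k-a.$$
The unbiased estimator of $L_k$ is $\lambda_k^{\rm U}=p-k(2p-4-k)/w$. For $h=h(w)$, the risk difference in Lemma 1 equals $\mathrm E_\theta[h^2-2\mathcal L_kh]$, where
$$\mathcal L_kh=4wh''+(2p-4k)h'.$$
Lemma 1 applies to every radial correction below. Indeed, $p\ge5$, $wh(w)$ is smooth at zero, and $h,h',h''$ are bounded at infinity. The best correction proportional to $1/w$ is Johnstone's $2\kappa/w$, which lowers the risk by $4\kappa^2\mathrm E_\theta[w^{-2}]$.

### 2.2 Generalized Bayes loss estimators

Let $\phi_v$ be the $\mathrm N_p(0,vI_p)$ density. As in Strawderman (1971), let $\theta\mid v\sim\mathrm N_p(0,(v-1)I_p)$, with weight $\omega(v)\,\mathrm dv$ on $(1,\infty)$. The marginal density is $f=\int_1^\infty\phi_v\,\omega(v)\,\mathrm dv$.

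**Lemma 2.** *If $\omega\ge0$ is Lipschitz and nonzero, the posterior mean of $L_k$ is $\lambda_k^{\rm U}+h$, where*
$$fh=\omega(1)\Big(\frac{4k}{w}-2\Big)\phi_1+\int_1^\infty\omega'(v)\Big(\frac{4kv}{w}-2\Big)\phi_v\,\mathrm dv.\tag{1}$$

*Proof.* The posterior mean is $p+\Delta f/f-2g^\top\nabla f/f+\|g\|^2$, so $fh=\Delta f-2\nabla\cdot(gf)$. For $g=-kx/w$, differentiation gives
$$\Delta\phi_v-2\nabla\cdot(g\phi_v)=\partial_v\{(2-4kv/w)\phi_v\}.$$
Integrate by parts in $v$. The boundary term at infinity vanishes because $p\ge5$. □

Let $\gamma$ and $G$ be the density and distribution function of $\chi^2_a$. Define
$$\tau(w)=2w\gamma(w),\qquad \rho(w)=\frac{\tau(w)}{G(w)},\qquad T(w)=\frac{a-\rho(w)}{w}.$$
Then
$$2w\rho'=\rho(a-w-\rho).\tag{2}$$

For $\omega(v)=v$, the posterior density of $t=1/v$ is proportional to $t^{a/2-1}e^{-tw/2}$ on $(0,1)$. Its mean is $T$, and $\phi_1/f=\rho/2$. Thus $T$ is smooth on $[0,\infty)$, $T'<0$, and $T$ decreases from $a/(a+2)$ to $0$. By (1), the posterior mean of $L_k$ is
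$$\lambda_k^{\rm B}=\lambda_k^{\rm U}+\frac{2\kappa}{w}+\Big(\frac{2k+2}{w}-1\Big)\rho(w).\tag{3}$$

The weight $\omega(v)=v-1$ gives the prior $\|\theta\|^{4-p}$. Under it, the posterior mean of $L_0$ is
$$\lambda^{\rm P}=p-\frac{2T(w)}{1-T(w)}.\tag{4}$$
Both estimators are positive, since they are posterior expected losses.

## 3 Risk of the Bayes loss estimator

Put
$$H(w)=(w-a+\rho)^2-(\kappa+2+\rho)^2-4w,\qquad \psi=-\frac{\rho H}{w^2}.$$
Since $w-a+\rho=w(1-T)$, we have $H\le w^2$.

Let $q$ be the $\chi^2_p$ density. Define $\mathcal S\xi=2w\xi'+(p-w)\xi$, so that $q\,\mathcal S\xi=(2wq\xi)'$. Let $\tilde w$ denote a noncentral $\chi^2_{p+2}(\|\theta\|^2)$ variable.

**Theorem 1.** *For $p\ge5$ and every $k$ and $\theta$,*
$$R(\theta,\lambda_k^{\rm B})-R(\theta,\lambda_k^{\rm U})=-4\kappa^2\,\mathrm E_\theta[w^{-2}]-\|\theta\|^2\,\mathrm E[\psi(\tilde w)].\tag{5}$$

*Proof.* Put $c=(2k+2)/w-1$ and $\eta=c\rho$, so that $h=2\kappa/w+\eta$. Then
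$$D:=h^2-2\mathcal L_kh=-\frac{4\kappa^2}{w^2}+\eta^2+\frac{4\kappa\eta}{w}-2\mathcal L_k\eta.$$
Expanding $\mathcal S$ shows that
$$\mathcal L_k\eta=\mathcal S\Big[2\eta'+\Big(1-\frac{2k}{w}\Big)\eta\Big]+N\eta,\qquad N=w-p-2k+\frac{2k(p-2)}{w}.$$
We have $N-2\kappa/w=-c(w-a)-2$ and $wc'=-(c+1)$. Together with (2), these give
$$\eta^2+\frac{4\kappa\eta}{w}-2N\eta=c^2\rho^2+2c^2\rho(w-a)+4c\rho=-\mathcal S[c^2\rho].$$
Moreover,
$$-c^2\rho-4\eta'-2\Big(1-\frac{2k}{w}\Big)\eta=\rho\Big\{c^2+2c(1-T)+\frac4w\Big\}=\psi.$$
Therefore
$$D=-4\kappa^2w^{-2}+\mathcal S\psi.\tag{6}$$

Under $\theta$, $w$ is $\chi^2_{p+2J}$ given $J$, where $J$ is Poisson with mean $\|\theta\|^2/2$. Integration by parts given $J$ has no boundary term, because $\psi=O(w^{-2})$ at zero. It gives
$$\mathrm E_\theta[\mathcal S\psi]=-\mathrm E_\theta[2J\psi(w)]=-\|\theta\|^2\,\mathrm E[\psi(\tilde w)].\tag{7}$$
Now (5) follows from Lemma 1. □

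At $\theta=0$, the estimator (3) thus has exactly the risk of Johnstone's estimator, for every $k$. The function $\psi$ changes sign, so domination requires a further argument.

**Lemma 3.** *Suppose that $\kappa\ne0$ and*
$$\tau^2H\le4\kappa^2G(1-G)\quad\text{for all }w>0.\tag{8}$$
*Then $R(\theta,\lambda_k^{\rm B})<R(\theta,\lambda_k^{\rm U})$ for every $\theta$.*

*Proof.* Put $I(w)=\int_w^\infty Dq$. Since $q=w^2\gamma/\{a(a+2)\}$, (6) gives
$$a(a+2)I=\tau\rho H-4\kappa^2(1-G).$$
Hence $I\le0$ and $I(0)<0$. The density of $w$ under $\theta$ is $q\Lambda_\theta$, where $\Lambda_\theta$ is a power series with nonnegative coefficients and $\Lambda_\theta(0)>0$. By Fubini's theorem,
$$\mathrm E_\theta[D]=\Lambda_\theta(0)I(0)+\int_0^\infty\Lambda_\theta' I\,\mathrm dw<0.\qquad\square$$

To verify (8) we use the following bounds. Write $y=w-2a$ and $c_a=\sqrt{a/\pi}\,(2/e)^{a/2}$. As a function of $a$, $c_a$ is unimodal with its maximum at $1/(1-\log2)$. Thus $c_a<0.62$ always, and $c_a<0.586$ for $a\ge5$.

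**Lemma 4.** *Let $a\ge1$ be an integer.*

*(i) $1-G\ge\tau/(w+1)$. If $a\ge4$, then $1-G\ge(\tau/w)\{1+(a-2)/w\}$.*

*(ii) $\tau\le\sqrt{a/\pi}\,(w/a)^{a/2}e^{-(w-a)/2}=c_a\,(w/2a)^{a/2}e^{-y/2}$.*

*(iii) If $y\ge0$, then $\tau\le c_ae^{-y/4}$ and $1-G\le2\tau/w$.*

*Proof.* For $a\ge2$, $e^{w/2}\gamma(w)$ is nondecreasing, so $1-G\ge2\gamma=\tau/w$. For $a=1$, the first claim is the usual lower bound on Mills' ratio. The second claim follows from $1-G_a=2\gamma_a+1-G_{a-2}$ and $\gamma_{a-2}=(a-2)\gamma_a/w$.

Part (ii) is Stirling's bound $\Gamma(z)\ge\sqrt{2\pi/z}\,(z/e)^z$ at $z=a/2$. For (iii), use $(1+y/2a)^{a/2}\le e^{y/4}$, and $(\log\gamma)'\le-1/4$ on $[2a,\infty)$. □

By part (i), inequality (8) holds at every $w$ for which
$$(w+1)\rho H\le4\kappa^2.\tag{9}$$

## 4 Admissible improvements on the unbiased loss estimator

### 4.1 Admissibility

**Theorem 2.** *Let $p\ge5$. Then $\lambda_k^{\rm B}$ is admissible for $L_k$ for every $k$, and $\lambda^{\rm P}$ is admissible for $L_0$.*

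*Proof.* We use the method of Blyth (1951), with a logarithmic cutoff as in Brown and Hwang (1982). Let $\lambda$ be either estimator, with weight $\omega$ and marginal $f$. For $j\ge3$, put
$$\chi(v)=\min\{1,(2-\log v/\log j)_+\}.$$
The weight $\omega\chi^2$ defines a finite prior. Let $f_j$ be its marginal and $\lambda_j$ its posterior expected loss. We show that
$$\int(\lambda_j-\lambda)^2f_j\,\mathrm dx\to0.\tag{10}$$

Define $B(x)$ and $\xi(v)$ as follows.

- For $\omega=v$, let $B=(4k/w-2)\phi_1$ and $\xi=-2/v$.
- For $\omega=v-1$ and $k=0$, let $B=-2\int_1^2\phi_v\,\mathrm dv$ and $\xi=-2\cdot\mathbf 1\{v\ge2\}/(v-1)$.

In both cases $|\xi|\le4/v$. Write $\mathrm E_x$ for posterior expectation under $\omega$. Then $f_j=f\,\mathrm E_x\chi^2$, and (1) gives
$$\lambda_j-\lambda=B\Big(\frac1{f_j}-\frac1f\Big)+\frac{\mathrm E_x[2\chi\chi'(4kv/w-2)]}{\mathrm E_x\chi^2}+\frac{\mathrm{Cov}_x(\chi^2,\xi)}{\mathrm E_x\chi^2}.$$
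We bound the squared $L^2(f_j)$ norm of each term. The constants $C$ depend only on $p$ and $k$.

For the first term, $|B|\le C(1+1/w)e^{-w/4}$ and $f_j\ge e^{-w/4}/C$. The integrand $(B^2/f_j)(1-f_j/f)^2$ therefore has an integrable majorant, and it tends to zero pointwise.

For the second term, $w/v$ is $\chi^2_p$ given $v$. The Cauchy–Schwarz inequality gives the bound
$$4\,\mathrm E[(4k/\chi_p^2-2)^2]\int\omega\chi'^2\,\mathrm dv\le C/\log j.$$

For the third term, let $v_1,v_2$ be independent posterior draws. Symmetrization and the Cauchy–Schwarz inequality give
$$\frac{\mathrm{Cov}_x(\chi^2,\xi)^2}{\mathrm E_x\chi^2}\le\mathrm E_x\big[\{\chi(v_1)-\chi(v_2)\}^2\{\xi(v_1)-\xi(v_2)\}^2\big].\tag{11}$$
Here $|\chi(v_1)-\chi(v_2)|\le|\log(v_1/v_2)|/\log j$, and the difference vanishes unless $\min(v_1,v_2)\le j^2$.

The posterior density of $z=(1+w)/v$ is at most $Cz^{a/2-1}e^{-z/2}$. Hence all positive moments of $z$ and $|\log z|$ are bounded uniformly in $x$, and $\mathrm P_x(v\le j^2)\le Cj^4/(1+w)^2$. By the Cauchy–Schwarz inequality, (11) is at most
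$$C(\log j)^{-2}(1+w)^{-2}\min\{1,j^2/(1+w)\}.$$
The image of $f\,\mathrm dx$ under $x\mapsto w$ is at most $Cw\,\mathrm dw$. So the third term contributes at most $C/\log j$, and (10) follows.

Suppose that $R(\theta,\lambda')\le R(\theta,\lambda)$ for all $\theta$. Since $\mathrm E_\theta L_k^2$ is bounded, the minimal Bayes risks are finite. Subtracting them gives $\int(\lambda'-\lambda_j)^2f_j\le\int(\lambda-\lambda_j)^2f_j$. Since $f_j\ge f_3>0$, (10) implies $\lambda'=\lambda$ almost everywhere. □

### 4.2 Domination

**Theorem 3.** *There is an absolute constant $C_0$ such that $R(\theta,\lambda_k^{\rm B})<R(\theta,\lambda_k^{\rm U})$ for every $\theta$ in each of the following cases:*

*(i) $p\ge5$ and $k\ge p-2$;*

*(ii) $p\ge9$ and $k=0$;*

*(iii) $p\ge5$ and $|2k-p+4|\ge C_0\sqrt{p\log p}$.*

*Proof.* We verify (8). It is immediate wherever $H\le0$.

(i) For $\kappa>0$, $H$ decreases in $\kappa$. It therefore suffices to take $\kappa=a+4$, for which
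$$H=(y-6)(w+6+2\rho)-4w=(y-10)w+(y-6)(6+2\rho).$$
This is negative for $y\le6$. For $y\ge6$ we have $w\ge8$, and Lemma 4 (iii) gives $G\ge0.96$ and $\rho\le0.65e^{-y/4}<0.15$. Hence $H<0$ for $6\le y\le8$ as well.

For $y\ge8$ we have $H\le yw$, $w\le y\kappa/4$ and $w+1\le1.1w$. Thus
$$(w+1)\rho H\le\frac{1.1\times0.65}{16}\,\kappa^2y^3e^{-y/4}\le\frac{0.715}{16}\Big(\frac{12}{e}\Big)^3\kappa^2<4\kappa^2,$$
which is (9).

(ii) Here $a\ge5$, $\kappa=-a$, and
$$H=(w-2)(y+2\rho-2)-8,\qquad y+2\rho=w(1-2T).$$
For $y\ge0$, Lemma 4 (iii) gives $\tau\le0.586e^{-y/4}$ and $G\ge0.88$, so that $\rho\le\frac23e^{-y/4}$.

If $w\le2$, then $H\le(2-w)(2+w)-8<0$. If $2\le w\le2a$, the monotonicity of $T$ gives $w(1-2T)\le2\rho(2a)<2$, and again $H<0$.

Now let $y\ge0$, so that $w\ge10$. Lemma 4 gives
$$G(1-G)\ge(1-1.2/w)(1+3/w)\,\tau/w\ge\tau/w.$$
It is therefore enough to prove
$$w(w-2)\,\tau\,(y+2\rho-2)\le4a^2.\tag{12}$$
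The weighted arithmetic–geometric mean inequality gives $w^{a/2+1}(w-2)\le\{w-4/(a+4)\}^{a/2+2}$. Maximize the right side times $e^{-w/4}$, and apply Lemma 4 (ii). This yields
$$w(w-2)\tau\le4a^2A_ae^{-y/4},\qquad A_a=c_a\Big(1+\frac4a\Big)^{a/2+2}e^{-2-1/(a+4)}.$$
We have $A_5=0.999\ldots$. For $a\ge6$ the first two factors of $A_a$ decrease, so $A_a\le c_6(5/3)^5e^{-2}<0.96$.

Finally, the function $e^{-y/4}(y-2+\frac43e^{-y/4})$ increases on $[0,5]$. For $y\ge5$ it is at most $e^{-y/4}(y-1.6)\le4e^{-1.4}<0.99$. This proves (12).

(iii) The median of $\chi^2_a$ is below $a$, and $z-1-\log z\ge(z-1)^2/(2z)$ for $z\ge1$. Lemma 4 (ii) therefore gives
$$\rho\le2\sqrt{a/\pi}\,\exp\{-(w-a)^2/(4w)\}\qquad(w\ge a).$$
For $w\le a$ we have $w(1-T)^2\le\rho(a)^2/a\le4/\pi$, so $H<0$.

If $w>a$ and $H>0$, then $w-a>|\kappa|-2-4\sqrt{a/\pi}$. Since $w\le2\max(p,w-a)$, a sufficiently large absolute constant $C_0$ ensures $(w-a)^2\ge14w\log w$. Then $\rho\le2w^{-3}/\sqrt\pi$. As $H\le w^2$, we obtain $(w+1)\rho H\le4/\sqrt\pi$, which gives (9). □

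The prior $\|\theta\|^{4-p}$ covers the four remaining dimensions for the maximum likelihood estimator.

**Theorem 4.** *If $5\le p\le8$, then $R(\theta,\lambda^{\rm P})<R(\theta,\lambda_0^{\rm U})$ for every $\theta$.*

*Proof.* The function $u=2T/(1-T)$ has negative derivative and decreases from $a$ to $0$. From (2),
$$2wu'=(a-u)(2+u)-wu.\tag{13}$$
Define $\zeta$ by $w=(a-u)(1+2/u+\zeta)$. Then $-2wu'=u(a-u)\zeta$, so $\zeta>0$. Differentiating (13) gives $\Delta u=(4a-4u-2w)u'-2u$. Hence
$$\frac{u^2+2\Delta u}{u}=\Psi(u,\zeta):=u-4+2(a-u)\,\zeta\,\frac{2-u+\zeta u}{2+u+\zeta u}.$$
By Lemma 1, it suffices to show that $\Psi<0$ for $w>0$. This is clear if $2-u+\zeta u\le0$, because $u<a\le4$. Otherwise, $\Psi$ strictly increases when $\zeta$ is increased, so we only need upper bounds on $\zeta$.

Since $\rho>0$, we have $wT<a$, which means $\zeta<(2+u)/(a-u)$. Substitution gives $\Psi<u(4u/a-1)$. This settles the case $u\le a/4$.

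Next we show that $\zeta<\bar\zeta:=(a+8)/(3a)$. By (13), $u'(0)=-a/(a+4)$, so $\zeta\to2/a<\bar\zeta$ as $w\to0$. Also,
$$2(a-u)(2+u+\zeta u)\,\zeta'=4-2a\zeta+(1+\zeta)(2u-\zeta u^2)\le5+\frac1\zeta-2a\zeta.$$
At $\zeta=\bar\zeta$ the right side equals $3a/(a+8)-(2a+1)/3<0$. Thus $\zeta$ never reaches $\bar\zeta$.

The function $Q(u)=-(2+u+\bar\zeta u)\Psi(u,\bar\zeta)$ is a polynomial of degree at most two. It satisfies $Q(0)<0$, $Q(a/4)=0$ and $Q(a)\ge0$. The affine function $Q(u)/(u-a/4)$ is therefore nonnegative on $[0,a]$. Hence $\Psi(u,\zeta)<\Psi(u,\bar\zeta)\le0$ for $u\ge a/4$. □

Theorems 2–4 give the main result.

**Corollary 1.** *Let $p=nm\ge5$ and $w=\|X\|_{\rm F}^2$. Each estimator in the table is positive, admissible, and has strictly smaller risk than the unbiased loss estimator at every $M$.*

| Estimator of $M$ | Dimension | Loss estimator |
|---|---|---|
| $X$ | $5\le p\le8$ | $p-2T/(1-T)$ |
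| $X$ | $p\ge9$ | $p-\rho-2T$ |
| $\{1-(p-2)/w\}X$ | $p\ge5$ | $p-\{(p-2)^2-2p\}/w+\{(2p-2)/w-1\}\rho$ |

By Johnstone's admissibility theorem for $p\le4$, this covers every dimension in which an improvement exists for the maximum likelihood estimator.

### 4.3 Comparison with the pointwise inequality

For $k=0$ and $k=p-2$, Johnstone's correction gains at most $4\kappa^2/\{(p-2)(p-4)\}$, which is bounded in $p$. The admissible estimators gain an amount of order $p$. For comparison, $R(\theta,\lambda_0^{\rm U})=2p$.

**Corollary 2.** *Let $k=0$ or $k=p-2$, and let $\|\theta\|^2=\mu\sqrt{2p}$ with $\mu>0$ fixed. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Then*
$$\liminf_{p\to\infty}\frac{R(\theta,\lambda_k^{\rm U})-R(\theta,\lambda_k^{\rm B})}{2p}\ge\mu\,\mathrm E\Big[\frac{\varphi(Z+\mu)}{\Phi(Z+\mu)}\Big]>0.$$

*Proof.* In parts (i) and (ii) of the proof of Theorem 3, $\rho<1$ wherever $H>0$. Hence $\psi\ge-1$. At $w=a+z\sqrt{2p}$, Stirling's formula and the central limit theorem give $\rho/\sqrt{2p}\to\varphi(z)/\Phi(z)$ and $H/w^2\to-1$, locally uniformly in $z$. Moreover, $(\tilde w-a)/\sqrt{2p}$ converges in distribution to $Z+\mu$. Apply Fatou's lemma to (5). □

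In high dimension, the usual method cannot produce a smooth spherically symmetric admissible improvement on $\lambda_0^{\rm U}$. The change of variables below, and the threshold it produces, come from the theory of the Lane–Emden equation (Joseph and Lundgren, 1973).

**Proposition 1.** *Let $p\ge16$. If $h\in C^2(\mathbb R^p)$ is spherically symmetric and $h^2-2\Delta h\le0$ everywhere, then $p+h$ is inadmissible for $L_0$.*

*Proof.* Put $u=-h$, $\|x\|=e^t$ and $z(t)=wu-4a$. The hypothesis becomes
$$z''+(p-6)z'+2az\le-z^2/2\le0.$$
Since $(p-6)^2>8a$, the operator on the left factors as $(\partial_t+\mu_1)(\partial_t+\mu_2)$ with $\mu_1,\mu_2>0$. Both $z$ and $z'$ are bounded as $t\to-\infty$, so two integrations give $z\le0$. Thus $wu\le4a$, and $u$ is bounded above.

Let $b=(p-2)/2$, so that $b^2>4a$. For small $A>0$ we have $\sup_x(A+w)u<b^2$. The function $\eta=\varepsilon(A+w)^{-b/2}$ satisfies $-\Delta\eta\ge b^2\eta/(A+w)$. Hence $\eta^2+2u\eta+2\Delta\eta<0$ everywhere for small $\varepsilon>0$.

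Integrating $\Delta u\le-u^2/2$ shows that $u\ge0$: otherwise $h$ would become positive and increasing, and would blow up at a finite radius (Keller, 1957; Osserman, 1957). So $h$ is bounded and the risks are finite. By Lemma 1 applied to $\eta$, the expectation of $\eta^2+2u\eta+2\Delta\eta$ equals $R(\theta,p+h-\eta)-R(\theta,p+h)$. □

### 4.4 Differences of losses

We now estimate a difference of two losses under squared error. For scalar shrinkage, no value of $k$ has to be excluded.

**Theorem 5.** *Let $p\ge5$ and $k\ne l$. As an estimator of $L_k-L_l$, the difference $\lambda_k^{\rm B}-\lambda_l^{\rm B}$ is admissible and dominates $\lambda_k^{\rm U}-\lambda_l^{\rm U}$.*

*Proof.* The correction is $h=2(k-l)(2+\rho)/w$. By Lemma 1 and (2), the risk difference is the expectation of
$$h^2+8(k-l)h'=(k-l)^2\{-16w^{-2}+4\mathcal S[\rho w^{-2}]\}.$$
This expectation is negative by (7), with $\rho w^{-2}$ in place of $\psi$. Admissibility follows as in Theorem 2, because (10) holds for $k$ and $l$ with the same priors. □

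For linear estimators there is no dimension threshold. For a nonzero positive semidefinite matrix $C$, define
$$r_C(x)=\left[\int_0^\infty\exp\Big\{-t\,\mathrm{tr}\,C+\tfrac12x^\top(I_p-e^{-2tC})x\Big\}\,\mathrm dt\right]^{-1},$$
and put $r_0=0$.

**Theorem 6.** *Let $p\ge1$, and consider estimators $A_1x$ and $A_2x$ such that $B=A_1-A_2$ is symmetric and nonzero. Write $B=B_+-B_-$ for its positive and negative parts. Let $\delta^{\rm U}$ be the unbiased estimator of $\|A_1x-\theta\|^2-\|A_2x-\theta\|^2$. Then*
$$\delta^{\rm U}-2\{r_{B_+}(x)-r_{B_-}(x)\}$$
*is admissible and dominates $\delta^{\rm U}$.*

*Proof.* The loss difference is $\|A_1x\|^2-\|A_2x\|^2-2\Theta$, where $\Theta=\theta^\top Bx$. It suffices to estimate $\Theta$, whose unbiased estimator is $Y=x^\top Bx-\mathrm{tr}\,B$. After a rotation, $B=\mathrm{diag}(b_i)$.

*Domination.* First let $B\succeq0$. Let $N_t$ be the $\mathrm N_p(0,e^{2tB})$ density, and put $f=\int_0^\infty N_t\,\mathrm dt$. Then $r:=r_B=N_0/f$, and $0<r\le\mathrm{tr}\,B$.

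Since $\partial_tN_t=-\nabla\cdot(N_tBx)$, we have $\nabla\cdot(fBx)=N_0$. Equivalently, $(Bx)^\top\nabla r=-r(Y+r)$. Stein's identity now gives $\mathrm E_\theta[r(Y-\Theta)]=-\mathrm E_\theta[r(Y+r)]$. Therefore
$$\mathrm E_\theta[(Y+r-\Theta)^2-(Y-\Theta)^2]=-\mathrm E_\theta[r\Theta]=-\sum_ib_i\,\mathrm E_\theta[r\,\theta_ix_i\tanh(\theta_ix_i)].$$
The last step conditions on $|x_1|,\dots,|x_p|$, which determine $r$. The result is nonpositive, and it is negative if $B\theta\ne0$.

For indefinite $B$, the positive and negative coordinate blocks are independent, and each unbiased error has mean zero. The risk difference is the sum of the two block differences and the negative cross term $-2\,\mathrm E_\theta[r_{B_+}]\,\mathrm E_\theta[r_{B_-}]$.

*Admissibility.* Again let $B\succeq0$ first. Under the prior $\mathrm N_p(0,e^{2tB}-I_p)$, the posterior mean of $\Theta$ is $m_t=Y-\partial_t\log N_t$. If $\lambda'$ is at least as good as $\lambda=Y+r$, then
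$$\int(\lambda'-m_t)^2N_t\le\int(\lambda-m_t)^2N_t\le2(\mathrm{tr}\,B)^2+4\,\mathrm{tr}(B^2).$$
Integrate against $e^{-\varepsilon t}\mathrm dt$, with $0<\varepsilon\le1$. Put $f_\varepsilon=\int e^{-\varepsilon t}N_t\,\mathrm dt$ and $r_\varepsilon=N_0/f_\varepsilon$. The conditional mean of $m_t$ given $x$ is then $\lambda_\varepsilon=Y+r_\varepsilon-\varepsilon$. All integrals are finite, so
$$\int(\lambda'-\lambda_\varepsilon)^2f_\varepsilon\le\int(\lambda-\lambda_\varepsilon)^2f_\varepsilon.\tag{14}$$

Let $b_*$ be the smallest positive eigenvalue of $B$. For $t\ge\log(1+\|x\|)/b_*$, the density $N_t(x)$ is within a factor $e^{1/2}$ of $(2\pi)^{-p/2}e^{-t\,\mathrm{tr}B}$. Hence $\bar t(x)=\int tN_t\,\mathrm dt/f$ is $O(\log(2+\|x\|))$.

Since $f-f_\varepsilon\le\varepsilon\bar tf$ and $r_\varepsilon\le\mathrm{tr}\,B+1$, we obtain
$$\int(r_\varepsilon-r)^2f_\varepsilon\le\varepsilon^2(\mathrm{tr}\,B+1)\int\bar t^{\,2}N_0=O(\varepsilon^2).\tag{15}$$
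Also $\int f_\varepsilon=1/\varepsilon$, so the right side of (14) is $O(\varepsilon)$. As $f_\varepsilon\ge f_1>0$, it follows that $\lambda'=\lambda$ almost everywhere.

For indefinite $B$, take the product of these priors on the two blocks, with the same $\varepsilon$. Then (14) holds as before. The two terms $\varepsilon$ cancel in $\lambda_\varepsilon$, leaving only the two differences $r_\varepsilon-r$. Each contributes the bound (15) times the mass $1/\varepsilon$ of the other block. The right side of (14) is again $O(\varepsilon)$. □

Theorem 6 covers any two distinct least squares fits, nested or not. It also covers ridge regressions and smoothing splines with fixed tuning parameters.

## 5 Improving on the positive part for a normal mean matrix

Let $nm\ge2$, and let $X=\sum_i\sigma_iu_iv_i^\top$ be the singular value decomposition. Almost surely, $\sigma_1>\dots>\sigma_m>0$. We consider estimators
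$$\hat M=\sum_{i=1}^md_i(\sigma)u_iv_i^\top,$$
where $d=(d_1,\dots,d_m)$ is only assumed measurable. Define
$$s_i=\frac{n-m}{\sigma_i}+\sum_{j\ne i}\frac{2\sigma_i}{\sigma_i^2-\sigma_j^2},\qquad K=\{\alpha\in\mathbb R^m:\alpha_1\ge\dots\ge\alpha_m\ge0\},$$
and
$$\ell(\sigma)=\min_{\alpha\in K}\{\|d-\alpha\|^2+s^\top\alpha\}=\|d\|^2-\|\Pi_K(d-s/2)\|^2.\tag{16}$$
The projection $\Pi_K$ is computed by isotonic regression followed by taking positive parts.

**Theorem 7.** *We have $\ell\ge0$, with $\ell>0$ whenever $d\ne0$. For every $M$,*
$$\mathrm E_M[L\mid\sigma]\ge\ell(\sigma).$$
*Consequently, for every loss estimator $\lambda$ that depends only on $\sigma$,*
$$R(M,\max(\lambda,0))\ge R(M,\max(\lambda,\ell))+\mathrm E_M\big[\{\ell-\max(\lambda,0)\}_+^2\big].\tag{17}$$

*Proof.* For $\alpha\in K$,
$$s^\top\alpha=(n-m)\sum_i\frac{\alpha_i}{\sigma_i}+2\sum_{i<j}\frac{\sigma_i\alpha_i-\sigma_j\alpha_j}{\sigma_i^2-\sigma_j^2}.\tag{18}$$
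Every term is nonnegative, and the sum is positive unless $\alpha=0$. This proves the first claim.

Let $F(X)=\int\exp\{\mathrm{tr}(X^\top PMQ)\}\,\mathrm dP\,\mathrm dQ$, with Haar probability measures on $O(n)$ and $O(m)$. It depends only on $\sigma$ and satisfies $\Delta F=\|M\|_{\rm F}^2F$. Write $F_i$ and $F_{ii}$ for its derivatives in $\sigma_i$.

Given $\sigma$, the singular vectors have density $\exp(\sum_i\sigma_iu_i^\top Mv_i)/F$ with respect to the invariant probability measure. Hence
$$\alpha_i:=\mathrm E_M[u_i^\top Mv_i\mid\sigma]=F_i/F,\qquad F_{ii}/F\ge\alpha_i^2.$$
As a function of $\sigma$, $F$ is convex and invariant under permutations and sign changes. Therefore $\alpha\in K$.

Stein's (1974) formula for the Laplacian in singular values reads $\Delta F=\sum_i(F_{ii}+s_iF_i)$; see Lemma 4 of Matsuda and Strawderman (2017). It gives $\|M\|_{\rm F}^2\ge\|\alpha\|^2+s^\top\alpha$. Thus
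$$\mathrm E_M[L\mid\sigma]=\|d\|^2-2d^\top\alpha+\|M\|_{\rm F}^2\ge\|d-\alpha\|^2+s^\top\alpha\ge\ell.$$
Finally, if $z_1\le z_2\le z_3$, then $(z_3-z_1)^2\ge(z_3-z_2)^2+(z_2-z_1)^2$. Conditioning on $\sigma$ now yields (17). □

Put $\nu=n-m-1$ and $W=X^\top X$. The estimator of Efron and Morris (1972) has $d_i=\sigma_i-\nu/\sigma_i$ and $\lambda^{\rm U}=nm-\nu^2\,\mathrm{tr}\,W^{-1}$. For $m=1$ it is the James–Stein estimator.

**Corollary 3.** *Consider the Efron–Morris estimator with $n-m\ge4$.*

*(i) The estimator $\max(\lambda^{\rm U},\ell)$ has strictly smaller risk than $\max(\lambda^{\rm U},0)$ at every $M$.*

*(ii) If $m/n\to0$ and $m^3/n\to\infty$, then*
$$\frac{R(0,\max(\lambda^{\rm U},\ell))}{R(0,\max(\lambda^{\rm U},0))}\to\frac12.$$

*Proof.* The inverse Wishart moments (von Rosen, 1988) give
$$\mathrm E_0\,\mathrm{tr}\,W^{-1}=\frac m\nu,\qquad \mathrm{Var}_0(\mathrm{tr}\,W^{-1})=\frac{2m(n-1)}{(\nu+1)\nu^2(\nu-2)}.$$

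(i) The density of $X$ is at most a constant, depending on $M$, times the centered normal density with variance two. Hence $\mathrm E_ML^2<\infty$, and the left side of (17) is finite. When $\sigma_m$ is small, $\lambda^{\rm U}<0$ and $d\ne0$. The last term of (17) is therefore positive.

(ii) At $M=0$ we have $L=\|d\|^2=\mathrm{tr}\,W-2\nu m+\nu^2\,\mathrm{tr}\,W^{-1}$, so $\mathrm E_0L=m(m+1)$. Stein's identity and homogeneity give $\mathrm{Cov}_0(\mathrm{tr}\,W,\mathrm{tr}\,W^{-1})=-2m/\nu$. Thus
$$\mathrm{Var}_0L=2nm-4\nu m+\frac{2m(n-1)\nu^2}{(\nu+1)(\nu-2)}=o(nm).$$
Also $\lambda^{\rm U}-L=(\mathrm{tr}\,W-nm)-2(L-\mathrm E_0L)$. Hence $(\lambda^{\rm U}-L)/\sqrt{2nm}$ converges in distribution to a standard normal $Z$, and its square is uniformly integrable.

Since $L/\sqrt{nm}\to\infty$ in probability, $\lambda^{\rm U}>0$ with probability tending to one. Since $\sigma_1^2/n\to1$ in probability, we also have $2d_i\sigma_i\le n-m$ for all $i$ with probability tending to one. On that event, (16) and (18) give $\ell=\|d\|^2=L$.

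Finally, $0\le\ell\le L$ always holds at $M=0$. Both truncated errors are therefore bounded in absolute value by $|\lambda^{\rm U}-L|$. The two risks divided by $2nm$ tend to $\mathrm EZ_+^2=1/2$ and $\mathrm EZ^2=1$. □

## 6 Concluding remarks

Explicit posterior expected losses are both admissible and uniformly better than the unbiased estimator for the maximum likelihood and James–Stein estimators when $nm\ge5$. The same holds for comparisons of symmetric linear estimators in every dimension. The prior is chosen for the purpose of estimating the loss, and need not generate the point estimator. This is why there is no conflict with Fourdrinier and Strawderman (2003).

We have not found a closed-form admissible improvement for the Efron–Morris estimator with $m\ge2$. We also do not claim that (3) dominates the positive part of $\lambda^{\rm U}$. Theorems 5 and 6 concern the accuracy of estimated loss differences, and do not assert that selecting an estimator by their sign lowers the Frobenius risk.
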